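# A Second-Moment Proof of the Generalization Bound for the Linear Frequency Principle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xu, Luo and Ma showed that their linear Frequency Principle (LFP) model selects the interpolant of least FP-norm, and they bounded its generalization error through Rademacher complexity. We prove this high-probability bound with second moments alone. The error of an interpolant vanishes on every block of the sample, so one good block suffices. No Rademacher complexity theory or exponential concentration inequality is needed. The constants improve, and a sup-norm term disappears. The bound as printed in 2019 has a scaling error, which we confirm by a counterexample. We prove both of its natural corrections: the printed bound for the absolute loss, and the bound with squared prefactor for the squared loss. A short proof of the equivalence between the dynamics and norm minimization is included.

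## 1 Introduction

A wide neural network can fit its training data in many ways, yet training often finds a fit that predicts well. One explanation is the Frequency Principle, the tendency of training to capture low frequencies before high ones. Zhang et al. (2019) made this quantitative with the LFP model. They identified its long-time limit as the interpolant that minimizes a weighted Fourier norm, the FP-norm (their Theorem 1). They then bounded the population risk of this interpolant in terms of the FP-norm of the target (their Theorem 4).

This *a priori* bound is our main subject. Its original proof invokes the Rademacher generalization theorem, which rests on symmetrization and McDiarmid's inequality. Passing from the functions to their losses also requires the contraction principle. These tools control all the functions in a ball, whether or not they fit the data. We use the following observation instead:

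> *A function that interpolates the whole sample also interpolates each part of it.*

Split $M$ samples into about $\log(1/\delta)$ independent blocks. A second-moment estimate shows that each block, with probability at least $3/4$, already forces the error to be small. The probability that every block fails is then at most $\delta$. For the squared loss, the estimate for one block is a single application of the Cauchy–Schwarz inequality. For the absolute loss, it is a short induction using the parallelogram law.

We treat both losses because the printed theorem bounds a risk that is quadratic in the target by a quantity that is linear in it. That statement is false for targets of large amplitude (Section 5.3). Either the loss or the prefactor has to change, and we prove the theorem under each choice.

## 2 Related works

Luo et al. (2022) developed the LFP model further and again obtained the bound through Rademacher complexity (Bartlett and Mendelson, 2002). Zhang et al. (2021) state the squared-loss bound with the squared FP-norm, which is the correct scaling.

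The reduction to functions that vanish on the sample is classical in optimal recovery (Golomb and Weinberger, 1959). Raginsky and Recht (2026) use it in a short telescoping proof of a $1/M$ bound. Their bound concerns the expected risk at the best sample size $m\le M$, so it does not give the present theorem.

The closest argument for the squared loss writes the risk of an interpolant through the difference between the population and empirical covariances, and then applies an operator concentration inequality. See, for example, the bias estimate of Bartlett et al. (2020). Identity (6) below is that first step in Fourier coordinates. Our simplification removes the second step. The covariance argument does not yield the $M^{-1/2}$ rate for the absolute loss.

Heavier tools give faster rates for the squared loss. Operator Bernstein inequalities lead to $\log(M/\delta)/M$ (Rudi et al., 2013), and spectral potentials handle adaptively sampled points (Epperly, 2026; Fang et al., 2026).

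Raising confidence by independent repetition is an old device (Haussler et al., 1991). It usually changes the estimator, since one must select among several outputs. Here the blocks occur only in the analysis. The pairing of a maximum with a minimum in our induction was suggested by Pajor's (1985) proof of the Sauer–Shelah lemma. It is also related to the coordinatewise proof of the contraction principle (Ledoux and Talagrand, 1991).

The equivalence theorem goes back to Showalter (1967). We prove it with the standard Lyapunov function for convex gradient flows and claim no novelty for that device.

## 3 Notation and setup

Let $\Omega=[0,1]^d$, regarded as a torus. Functions on $\Omega$ are real-valued, with Fourier coefficients
$$\hat g(k)=\int_\Omega g(x)e^{-2\pi\mathrm i k\cdot x}\,dx .$$
The inputs $x_1,\dots,x_M$ are drawn independently from an arbitrary Borel probability measure $\rho$ on $\Omega$. The labels are $f(x_i)$ for a fixed target $f$. The population risks for the absolute and squared losses are
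$$L_p(h)=\int_\Omega|h-f|^p\,d\rho,\qquad p=1,2 .$$

## 4 The implicit bias as an optimization problem

**Theorem 1.** *Let $P:H_1\to H_2$ be a bounded linear operator between Hilbert spaces, with $PP^*$ surjective. Let $y\in H_2$ and $u_{\rm ini}\in H_1$. As $t\to\infty$, the solution of*
$$u'=P^*(y-Pu),\qquad u(0)=u_{\rm ini},$$
*converges in norm to*
$$u_*=u_{\rm ini}+P^*(PP^*)^{-1}(y-Pu_{\rm ini}).$$
*This is the unique minimizer of $\|u-u_{\rm ini}\|$ subject to $Pu=y$.*

The proof is in Appendix A. For the frequency form, take a positive square-integrable weight $\gamma$, and let
$$H_1=L^2(\gamma^{-2}d\xi),\qquad H_2=\mathbb C^M,\qquad (Pv)_i=\int v(\xi)e^{2\pi\mathrm i x_i\cdot\xi}\,d\xi .$$
Then $P^*c=\gamma^2\sum_i c_ie^{-2\pi\mathrm i x_i\cdot\xi}$. If $P$ is surjective, the matrix $PP^*$ is positive definite. Theorem 1, applied to $v=\hat h-\hat h_{\rm ini}$, shows that the LFP dynamics
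$$\partial_t\hat h(\xi)=\gamma(\xi)^2\sum_{i=1}^M\bigl(f(x_i)-h(x_i)\bigr)e^{-2\pi\mathrm i x_i\cdot\xi},$$
started at $h_{\rm ini}$, converges to the interpolant that minimizes $\int\gamma^{-2}|\hat h-\hat h_{\rm ini}|^2d\xi$. On the torus, the integrals become sums over $\mathbb Z^d$.

## 5 FP-norm and the generalization error bound

### 5.1 FP-norm and FP-space

There are two cases for the set of penalized frequencies:

- **(i)** $\Lambda=\mathbb Z^d$;
- **(ii)** $\Lambda=\mathbb Z^d\setminus\{0\}$.

Let $\gamma:\Lambda\to(0,\infty)$ satisfy $\kappa:=\|\gamma\|_{\ell^2}<\infty$. Define
$$\langle g,h\rangle_\gamma=\operatorname{Re}\sum_{k\in\Lambda}\gamma(k)^{-2}\hat g(k)\overline{\hat h(k)},\qquad \|g\|_\gamma^2=\langle g,g\rangle_\gamma,$$
and $F_\gamma=\{g\in L^2(\Omega):\|g\|_\gamma<\infty\}$. By Cauchy–Schwarz,
$$\sum_{k\in\Lambda}|\hat g(k)|\le\kappa\|g\|_\gamma. \tag{1}$$
We therefore identify each $g\in F_\gamma$ with the continuous sum of its Fourier series. In case (i), $F_\gamma$ is a separable real Hilbert space and $\|g\|_\infty\le\kappa\|g\|_\gamma$. In case (ii), constants have seminorm zero.

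Fix an initial function $h_{\rm ini}$ and put $Q=\|f-h_{\rm ini}\|_\gamma$. We assume $Q<\infty$, since otherwise the bound is vacuous. The learned function $h_M$ is the solution of
$$\min_{h-h_{\rm ini}\in F_\gamma}\|h-h_{\rm ini}\|_\gamma\quad\text{subject to}\quad h(x_i)=f(x_i),\quad i=1,\dots,M. \tag{2}$$
It exists and is unique by the projection theorem. In case (ii), one projects modulo constants and then fixes the constant by the value at $x_1$.

### 5.2 The *a priori* bound

The following lemma is the estimate for one block.

**Lemma 2.** *In case (i), let $p\in\{1,2\}$ and $m\ge1$. There is a Borel function $D=D(x_1,\dots,x_m)\ge0$ with $\mathbb ED^2\le4/m$ such that*
$$\int|g|^p\,d\rho\le D$$
*for every $g\in F_\gamma$ that vanishes at $x_1,\dots,x_m$ and satisfies $\kappa\|g\|_\gamma\le1$.*

Applying it to independent blocks gives the main theorem. Both proofs are in Appendix B.

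**Theorem 3.** *Put $B=\kappa Q$ in case (i) and $B=2\kappa Q$ in case (ii). For each $p\in\{1,2\}$, $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$L_p(h_M)\le 4B^p\sqrt{\frac{2\log(4/\delta)}{M}}. \tag{3}$$

**Remark 4.** The inequality printed in Theorem 4 of Zhang et al. (2019) is
$$L_2(h_M)\le B_0\,r,\qquad r=\frac2{\sqrt M}+4\sqrt{\frac{2\log(4/\delta)}M}, \tag{4}$$
where $B_0=\kappa Q$ in case (i) and $B_0=\|f-h_{\rm ini}\|_\infty+2\kappa Q$ in case (ii). Since $B\le B_0$, Theorem 3 gives both corrected forms,
$$L_1(h_M)\le B_0\,r\qquad\text{and}\qquad L_2(h_M)\le B_0^2\,r .$$
It also removes the terms $2/\sqrt M$ and $\|f-h_{\rm ini}\|_\infty$.

Moreover, $L_2(h_M)\le\|f-h_M\|_\infty L_1(h_M)$. Hence the case $p=1$ gives (4) itself whenever $\|f-h_M\|_\infty\le1$. By (7) below, this condition always holds if $B\le1$.

### 5.3 Example

We show that (4) needs correction for every $M$, $\delta$ and $\gamma$, in both cases. Let $\rho$ be uniform and $h_{\rm ini}=0$. Write $s$ and $s_i$ for the first coordinates of $x$ and $x_i$. For $A>0$, set
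$$f(x)=A\cos(2\pi Ms),\qquad w(x)=\prod_{i=1}^M\bigl(1-\cos2\pi(s-s_i)\bigr).$$
The function $w$ vanishes on the sample, and
$$\hat w(M,0,\dots,0)=(-\tfrac12)^Me^{-2\pi\mathrm i\sum_i s_i}.$$
Thus $\langle f,w\rangle_\gamma$ is a nonzero multiple of $\cos(2\pi\sum_i s_i)$, and is almost surely nonzero. Adding a suitable multiple of $w$ to $f$ then lowers the FP-norm, so $h_M\ne f$ almost surely.

Problem (2) is homogeneous. Therefore $L_2(h_M)=A^2Z$, where $Z$ does not depend on $A$ and is almost surely positive. The right side of (4) is a deterministic multiple of $A$. The probability that (4) holds consequently tends to zero as $A\to\infty$.

## 6 Discussion

For the squared loss, the proof consists of Pythagoras' theorem, Cauchy–Schwarz, the variance of a sample mean and Markov's inequality. The absolute loss needs one induction in place of the variance calculation. In both cases the factor $\sqrt{\log(1/\delta)}$ comes from multiplying the failure probabilities of independent blocks. The unpenalized constant in case (ii) needs no separate probabilistic argument, because a single zero of the error controls it.

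Exact interpolation is what makes the block argument available. The argument says nothing about how accurately the LFP dynamics approximates a finite network. That is a separate question, which Zhang et al. (2019) address heuristically and by experiment.

# Appendix

## A Proof of the equivalence theorem

The operator $T=PP^*$ is self-adjoint and surjective, so $\ker T=(\operatorname{Im}T)^\perp=\{0\}$. Put $a=T^{-1}(y-Pu_{\rm ini})$. Then $u_*=u_{\rm ini}+P^*a$ satisfies $Pu_*=y$. If also $Pu=y$, then $u-u_*\perp P^*a$, and
$$\|u-u_{\rm ini}\|^2=\|u-u_*\|^2+\|u_*-u_{\rm ini}\|^2 .$$
Thus $u_*$ is the unique minimizer.

Let $b(t)=e^{-tT}a$. Substitution shows that the solution of the linear initial value problem is $u(t)=u_*-P^*b(t)$. Since $b'=-Tb$ and $\|P^*b\|^2=\langle b,Tb\rangle$,
$$\frac{d}{dt}\Bigl(\|b\|^2+2t\|P^*b\|^2\Bigr)=-4t\|Tb\|^2\le0. \tag{5}$$
Therefore $\|u(t)-u_*\|^2\le\|a\|^2/(2t)\to0$. ∎

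## B Proof of the *a priori* bound

### B.1 One block

Multiplying $\gamma$ by a positive constant leaves $\kappa\|g\|_\gamma$ unchanged, so in Lemma 2 we may assume $\kappa=1$. The two proofs below are independent, and each correction of (4) needs only one of them.

**Proof of Lemma 2 for $p=2$.** Set
$$\Delta(k)=\int e^{2\pi\mathrm i k\cdot x}\,d\rho(x)-\frac1m\sum_{i=1}^me^{2\pi\mathrm i k\cdot x_i},\qquad D^2=\sum_{k,l}\gamma(k)^2\gamma(l)^2|\Delta(k-l)|^2 .$$
The variance of a sample mean gives $\mathbb E|\Delta(k)|^2\le1/m$, so $\mathbb ED^2\le1/m$. If $g$ vanishes at $x_1,\dots,x_m$, then
$$\int|g|^2d\rho=\int|g|^2d\rho-\frac1m\sum_{i=1}^m|g(x_i)|^2=\sum_{k,l}\hat g(k)\overline{\hat g(l)}\,\Delta(k-l). \tag{6}$$
The series converges absolutely by (1). By Cauchy–Schwarz, it is at most $\|g\|_\gamma^2D\le D$. ∎

**Proof of Lemma 2 for $p=1$.** By (1), evaluation at $x$ has the form $g(x)=\langle g,\varphi_x\rangle_\gamma$ with $\|\varphi_x\|_\gamma\le1$. For $z\in F_\gamma$, define
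$$\Phi_n(z)=\sup_{\|g\|_\gamma\le1}\left[\langle g,z\rangle_\gamma+\frac12\sum_{i=1}^n\Bigl(\int|g|\,d\rho-|g(x_i)|\Bigr)\right]\ge0 .$$
The supremum may be restricted to a countable dense subset of the ball, so all the quantities below are measurable. We claim that
$$\mathbb E\,\Phi_n(z)^2\le\|z\|_\gamma^2+n\qquad\text{for every }z\in F_\gamma .$$
The lemma then follows with $D=2\Phi_m(0)/m$.

The claim holds for $n=0$, since $\Phi_0(z)=\|z\|_\gamma$. For the inductive step, fix $z$ and $x_1,\dots,x_{n-1}$. Let $G(g)$ be the bracket in the definition of $\Phi_{n-1}(z)$. Let $a(x)$ be the larger, and $b(x)$ the smaller, of the two numbers $\Phi_{n-1}(z\pm\varphi_x)$. For $\|g\|_\gamma\le1$ we have $G(g)\pm g(x)\le\Phi_{n-1}(z\pm\varphi_x)$, and hence
$$G(g)+|g(x)|\le a(x),\qquad G(g)-|g(x)|\le b(x).$$
Integrate the first inequality against $\rho$, evaluate the second at $x_n$, and average the two. Taking the supremum over $g$ gives
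$$0\le\Phi_n(z)\le\frac12\int a\,d\rho+\frac12\,b(x_n).$$
Since the square is convex and $x_n$ has law $\rho$,
$$\mathbb E_{x_n}\Phi_n(z)^2\le\int\frac{a^2+b^2}2\,d\rho=\int\frac{\Phi_{n-1}(z+\varphi_x)^2+\Phi_{n-1}(z-\varphi_x)^2}2\,d\rho(x).$$
Now average over $x_1,\dots,x_{n-1}$. The induction hypothesis and the parallelogram law yield
$$\mathbb E\,\Phi_n(z)^2\le\|z\|_\gamma^2+\int\|\varphi_x\|_\gamma^2\,d\rho(x)+n-1\le\|z\|_\gamma^2+n .$$
This proves the claim. ∎

### B.2 Proof of Theorem 3

*The error has bounded norm.* The function $g=f-h_M$ lies in $F_\gamma$ and vanishes on the sample. Thus $h_M+tg$ is feasible in (2) for every real $t$. Minimality at $t=0$ gives $\langle h_M-h_{\rm ini},g\rangle_\gamma=0$, so $\|g\|_\gamma\le Q$ by Pythagoras' theorem.

In case (i), put $\tilde\gamma=\gamma$. In case (ii), extend $\gamma$ to a weight $\tilde\gamma$ on $\mathbb Z^d$ by setting $\tilde\gamma(0)=\kappa$. In that case $g(x_1)=0$ and (1) give $|\hat g(0)|\le\kappa Q$, so $\|g\|_{\tilde\gamma}^2\le2Q^2$, while $\|\tilde\gamma\|_{\ell^2}^2=2\kappa^2$. In both cases $\tilde\gamma$ does not depend on the sample, and
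$$\|g\|_\infty\le\|\tilde\gamma\|_{\ell^2}\|g\|_{\tilde\gamma}\le B. \tag{7}$$

*One good block suffices.* Let $q=\lceil\log_4(1/\delta)\rceil$, so that $1\le q\le\log(4/\delta)$. If $q>M$ or $B=0$, then (3) follows from (7). Otherwise, choose $q$ disjoint blocks of indices, each of size $m=\lfloor M/q\rfloor\ge M/(2q)$.

Apply Lemma 2 with the weight $\tilde\gamma$ to each block. This gives independent random variables $D_1,\dots,D_q$. The function $g/B$ satisfies the hypotheses of the lemma on every block, so
$$L_p(h_M)\le B^p\min_jD_j .$$
Markov's inequality for $D_j^2$ gives $\mathbb P(D_j>4/\sqrt m)\le1/4$. Hence, with probability at least $1-4^{-q}\ge1-\delta$,
$$\min_jD_j\le\frac4{\sqrt m}\le4\sqrt{\frac{2\log(4/\delta)}M}.$$
This proves (3). ∎
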